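# Conditional Quadratic Lower Bounds for Periodic and Running Locally Monotonic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far the cost of Euclidean locally monotonic regression can be lowered. We show that the regression of a periodic signal can encode the search for a lightest cycle of any fixed length in a directed graph of nearly the same size. As an application, assume the directed cycle hypothesis of fine-grained complexity, and let ε > 0. Then regression of degree α and period n cannot be done in time O(nα^{1−ε}), and running regression with a window of length W cannot be done in time O(W^{1−ε}) per sample. The degree is part of the input, and in the hard instances it is within a polylogarithmic factor of the length. An algorithm matches both bounds in its number of arithmetic operations, up to polylogarithmic factors.

## I. INTRODUCTION

A signal is locally monotonic of degree α, or lomo-α, if any α consecutive samples are monotonic. Locally monotonic regression (1) replaces a signal with a nearest lomo-α signal. The first algorithms were exponential. De la Vega and Restrepo (2) proved that it suffices to flatten segments of length at most 2α−3, and concluded that polynomial time is attainable. For signals over a finite alphabet A, Sidiropoulos (3) obtained time O(|A|²αn).

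We study two forms of the problem. In the first, the signal is periodic, as with a closed contour or a seasonal profile. In the second, the regression is used as a running filter; windowed forms of it go back to (4). Both might be expected to cost little more than one ordinary regression. In dynamic programs whose optimal paths need not cross, a cyclic version often costs only a logarithmic factor more (5), and a running median takes logarithmic time per sample.

We show that optimal paths in lomo regression can be made to cross in any prescribed pattern. Consequently, a time bound O(n^{2−ε}) for either problem would refute the following conjecture, usually called the k-Cycle Hypothesis (6), (7).

*Directed cycle hypothesis.* For every ε > 0 there is an r such that no word-RAM algorithm decides in time O(m^{2−ε}) whether a directed graph with m edges has a cycle of length r.

The reduction itself is unconditional and also handles weighted cycles. We know of no earlier superlinear lower bound for either problem. We also give a matching algorithm, so that, under the hypothesis, periodic signals are polynomially harder to regress than ordinary ones.

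## II. BASIC RESULTS

Put k = α−1. A signal s has a *rise* at j if s_j < s_{j+1}, and a *fall* at j if s_j > s_{j+1}. Rises and falls are called *knots*. The signal is lomo-α exactly when every rise is at distance at least k from every fall. A *flat* (a,b) is a maximal constant segment s_{a+1}, …, s_b, and its value is its *level*.

A *regression* of x is a lomo-α signal s that minimizes the *error* Σ(x_j−s_j)². Equivalently, it maximizes the *gain* Σ(2x_js_j−s_j²). In *periodic regression*, x and s are n-periodic sequences, n ≥ α, and sums are taken over one period. In *running regression*, one outputs, for each window of W ≥ α consecutive samples, sample number ⌈W/2⌉ of a regression of that window. The notation Õ hides polylogarithmic factors.

Write x_j = P_j−P_{j−1}. A small change in the level of a flat preserves local monotonicity. Hence each flat (a,b) of a regression has level (P_b−P_a)/(b−a) and gain (P_b−P_a)²/(b−a), as in (1). We may therefore view a regression as a polygon with vertices (j,P_j) at its knots, whose slopes are the levels.

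### A. From graphs to networks

Fix r ≥ 2. A *layered graph* has vertex classes V_0, …, V_{r−1} and m edges, each going from some V_i to V_{i+1 mod r}. We require every vertex to have an incoming and an outgoing edge. Edge weights are nonnegative integers bounded by a polynomial in m.

A *stage* joins an ordered list of input nodes to an ordered list of output nodes. Both lists are cut into the same number of nonempty consecutive parts, and corresponding parts form a *block*. Each block is of one of two kinds:

- a *reversal*, in which the parts have equal size and arcs match them in reverse order;
- a *star*, in which one part is a single node, joined by arcs to all nodes of the other.

A *full reversal* is a stage consisting of one reversal block. A *network* is a cyclic sequence of N stages, where stage σ joins list σ−1 to list σ, and list N is list 0. Each node u has a weight w(u). A *tour* is a closed path that goes once around the network.

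**Lemma 1:**

From a layered graph one can construct, in time Õ(m), a network with N = O(log²m) stages and at most m nodes per list, whose tours correspond to the r-cycles and have the same weights. Moreover:

1. N is even, list 0 represents V_0, and list N/2 represents V_1.
2. The stages adjacent to these two lists are full reversals.
3. Of any two consecutive stages, at least one has a single block.

**Proof:**

Any permutation can be realized by O(log²m) stages of reversals, by the divide-and-conquer scheme used in sorting by reversals (8). To sort a binary string, sort both halves in parallel, obtaining 0^a1^b0^c1^d, and reverse the middle part 1^b0^c. This takes O(log m) stages. To sort a permutation, use this procedure to separate the lower half of the items from the upper half, and recurse in parallel.

To pass from V_i to V_{i+1}, use stars to split each vertex into its outgoing edges. Give these nodes the edge weights, and give all other nodes weight zero. Permute the edges into the order of their heads, and merge them with stars.

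Add identity stages, made of singleton blocks, until there are equally many stages from V_0 to V_1 and from V_1 back to V_0. Finally, put two full reversals before and two after every stage. ∎

### B. From networks to signals

We give each node u an integer *offset* o(u), strictly increasing along each list. Each block receives a center c and a radius ρ ≥ 1, with its inputs in [c−ρ,c] and its outputs in [c,c+ρ]. Distinct blocks of a stage, taken in order, are to satisfy

$$c'-c\ \ge\ 2(\rho+\rho'). \tag{A}$$

A stage with several blocks can be laid out in this way, together with its two lists, in an interval of length O(m). By Lemma 1, no list belongs to two such stages.

Give list 0 even offsets in [2,2m]. Place the stages with several blocks, and the remaining lists, in successive disjoint intervals within (2m,S], where S = O(Nm). List N receives the offsets of list 0 increased by S, and the layout continues periodically. In a stage with one block, all inputs precede all outputs; choose c between them and take ρ = S. Offsets in the same or in consecutive lists differ by at most S.

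For a sufficiently large absolute constant C, put

$$L=3N,\qquad k=CLS,\qquad n=kL+S,\qquad \delta=S/k.$$

The constants in the estimates O(δ) below are absolute.

Each node u is an output of a block with center c⁻ and an input of a block with center c⁺. Define

$$\eta(u)=o(u)-c^-,\qquad \xi(u)=c^+-o(u).$$

Both lie in [0,S]. By (A), if two inputs, or two outputs, lie in different blocks of a stage, then the difference d of their offsets satisfies

$$\rho+\rho'\ \le\ d\ \le\ \tfrac32(c'-c). \tag{B}$$

In particular, ξ and η are 1-Lipschitz functions of the offset on each list.

Let ψ(z) = 4z²/(k+z). The next lemma is the usual dual solution of an assignment problem with convex gains, with a margin added.

**Lemma 2:**

Each stage has functions f on its inputs and g on its outputs with the following properties. They are O(δ)-Lipschitz in the offset, and have magnitude O(δρ) on a block of radius ρ. For an input u and an output u′ of the same block,

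$$f(u)+g(u')-\psi(\xi(u)+\eta(u'))$$

is zero if uu′ is an arc, and is at least 1/k otherwise.

**Proof:**

On [0,S] we have 0 ≤ ψ′ ≤ 8δ and ψ″ ≥ 4/k. In a star, give the single node the value zero and give each other node the value of ψ on its arc.

In a reversal, number the inputs by increasing ξ and the outputs by increasing η. The arcs then join equal indices. Write ψ_{ij} = ψ(ξ_i+η_j), and set

$$f_1=0,\qquad f_{i+1}=f_i+\psi_{i+1,i}-\psi_{ii}+1/k,\qquad g_i=\psi_{ii}-f_i .$$

For i > j, convexity gives

$$f_i+g_j-\psi_{ij}=\sum_{l=j}^{i-1}\big[(\psi_{l+1,l}-\psi_{ll})-(\psi_{l+1,j}-\psi_{lj})+1/k\big]\ge 1/k .$$

For i < j, the bound on ψ″ and the integrality of the offsets give

$$f_i+g_j-\psi_{ij}=\sum_{l=i}^{j-1}\big[(\psi_{l+1,j}-\psi_{lj})-(\psi_{l+1,l}-\psi_{ll})-1/k\big]\ge 3/k .$$

Also, g_{i+1}−g_i = ψ_{i+1,i+1}−ψ_{i+1,i}−1/k. Since 1/k ≤ δ, the bound on ψ′ gives the Lipschitz and magnitude estimates within a block. The magnitude estimate and (B) give the Lipschitz estimate between blocks. ∎

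Let Ω be one plus the sum of all weights, and let μ = 1/(2kΩ). For each node u, choose h_u ∈ [−S,S] such that

$$4h_u+\frac{(h_u+3\eta(u))^2+(h_u+3\xi(u))^2}{k}+f(u)+g(u)=-\mu\,\tilde w(u) \tag{C}$$

for some w̃(u) ∈ [w(u), w(u)+1/(4N)]. The tolerance will allow us to round h_u.

The left side of (C) is O(δS) at h_u = 0 and has derivative 4+O(δ) in h_u, so a solution exists. Its derivatives in ξ and η are O(δ), and μw̃ ≤ δ. Hence h_u is O(δ)-Lipschitz on each list.

We now define the signal. A *post* of *layer* i, with offset o and *height* h, is the position j = ik+o, at which we set

$$P_j=(-1)^{i+1}(k/2+h).$$

A node u of list σ produces three posts, all with offset o(u). The table lists them, together with a potential φ used in the analysis.

| Post | Layer | Height h | Potential φ |
|---|---|---|---|
| first | 3σ−1 | 3η(u) | 12o(u) − 12η(u) + g(u) |
| middle | 3σ | h_u | 12o(u) + g(u) + (h_u+3η(u))²/k |
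| last | 3σ+1 | 3ξ(u) | 12o(u) − f(u) |

At all other positions, P_j = 0. Since L is even, P is n-periodic, and so is x_j = P_j−P_{j−1}. All heights have magnitude at most 3S.

A tour determines the polygon through the posts of its nodes. All sides of this polygon have horizontal length at least k, so its slopes form a lomo-α signal.

More generally, consider an n-periodic polygon with vertices on P, each labeled as a rise or a fall. Call it *admissible* if:

- its slopes have magnitude at most 1+6δ;
- vertices with opposite labels are at least k apart;
- each vertex is a knot of the labeled type, except that one post of layer 0, with its translates, may be labeled as a rise regardless of its type.

The exception is needed only for running regression.

**Lemma 3:**

Let E = kL+11S. The polygon of a tour has gain E−μΣw̃(u), where the sum is over the nodes of the tour. Every other admissible polygon has gain at most E−1/k.

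**Proof:**

*Shape of the polygon.* It suffices to consider admissible polygons of gain at least kL. By the slope bound, a vertex with P = 0 is at distance more than k/3 from every vertex that is a post. Hence the vertices in any one layer are consecutive.

The sides within a layer contribute at most 2S to Σ|P_b−P_a|. Bound the contribution of every other side by |P_a|+|P_b|. Each visited layer then accounts for at most k+8S. The gain is therefore at most (1+6δ)(k+8S) ≤ k+15S times the number of visited layers. Since (L−1)(k+15S) < kL, every layer is visited.

The polygon enters a positive layer with positive slope and leaves it with negative slope, so that layer contains a fall. Likewise, every negative layer contains a rise. A vertex with P = 0 would be at distance less than k+S−k/3 < k from both a rise and a fall, which is impossible.

Thus all vertices are posts. Those in one layer share a label, because they are less than k apart. Let p_i and q_i be the first and last vertices in layer i, and put

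$$d_i=o(q_i)-o(p_i),\qquad z_i=o(p_{i+1})-o(q_i).$$

Then d_i ≥ 0 and z_i ≥ 0, and Σ(d_i+z_i) = S over one period.

*The gain.* A side from a post q to a post p of the next layer, with z = o(p)−o(q), has gain

$$\frac{(k+h(q)+h(p))^2}{k+z}=k-z+2h(q)+2h(p)+e(q,p),$$

where

$$e(q,p)=\frac{(h(q)+h(p)-z)^2}{k+z}.$$

Slopes have magnitude at most 3/2. So the sides within layer i have total gain at most 9d_i/4, and |h(p_i)−h(q_i)| ≤ 3d_i/2. Consequently,

$$\text{gain}\ \le\ kL-S+\sum_i\Big[4h(q_i)+e(q_i,p_{i+1})+\tfrac{25}{4}d_i\Big], \tag{D}$$

with equality when all d_i vanish.

*Sides between layers.* For z ≥ 0, define the deficit

$$D(q,p)=\varphi(p)-\varphi(q)-4h(q)-e(q,p).$$

There are four cases.

1. The posts belong to the same node u. Then D = 0 from the first post to the middle post. By (C), D = μw̃(u) from the middle post to the last post.

2. They belong to different nodes of one list, so z ≥ 1. Let q̃ be the post in the layer of q that has the offset of p. On this layer, φ+4h is 12o plus an O(δ)-Lipschitz function. Heights are O(S) and 3-Lipschitz, so |e(q,p)−e(q̃,p)| = O(δz). Hence D(q,p) ≥ D(q̃,p)+(12−O(δ))z ≥ 1.

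3. They belong to an input u and an output u′ of one block. Then z = ξ(u)+η(u′) and h(q)+h(p) = 3z, so D = f(u)+g(u′)−ψ(z). By Lemma 2, this is zero on arcs and at least 1/k otherwise.

4. They belong to an input u and an output u′ of different blocks, with centers c and c′. By (A), z ≥ 0 forces Δ = c′−c > 0. Then z = ξ(u)+η(u′)+Δ and ξ(u)+η(u′) ≤ Δ/2, so e ≤ Δ²/k ≤ δΔ. Hence D = 12Δ+f(u)+g(u′)−e ≥ (12−O(δ))Δ ≥ 1.

*Movement within a layer.* We claim that φ(q_i)−φ(p_i) ≥ 29d_i/4. For middle and last posts, the difference is (12+O(δ))d_i. For first posts with d_i > 0, the two nodes lie in different blocks, because heights within a block have slope 3. By (B), the difference is then at least 12(c′−c)−O(δ)d_i ≥ (8−O(δ))d_i. This proves the claim.

The potential increases by 12S over one period. Summing its increments and using (D), we obtain

$$\text{gain}\ \le\ E-\sum_i D(q_i,p_{i+1})-\sum_i d_i ,$$

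again with equality when all d_i vanish. For a tour, only the deficits μw̃(u) remain. Any other polygon has some d_i ≥ 1 or some deficit of at least 1/k, and all deficits are nonnegative. ∎

**Theorem 1:**

Fix r ≥ 2. From a layered graph with m edges one can construct, in time Õ(m), a periodic integer signal, a degree α, and numbers A and B ≥ 8 with the following properties. The period is n = O(m log⁶m), the samples have O(log m) bits, and n/α = O(log²m).

- If the lightest r-cycle has weight w*, the periodic regression error lies in [A+Bw*, A+B(w*+1/4)].
- If there is no r-cycle, the error is at least A+2BΩ.

**Proof:**

Take the signal constructed above. It has mean zero, so a constant regression would have gain zero. In a nonconstant regression, the highest and lowest levels occur on flats of length at least k. They thus have magnitude at most (k+6S)/k, and the polygon is admissible.

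A tour of weight w has w ≤ Σw̃ ≤ w+1/4 < Ω, so its gain exceeds E−1/(2k). Lemma 3 now gives both assertions, with Σx_j²−E in place of A and μ in place of B.

The values of h_u allowed by (C) fill an interval of length at least μ/(20N). We may therefore choose them to be multiples of 1/Λ, where Λ is an even integer, polynomial in m, with Λ²μ ≥ 8. They are found by bisection, after computing f and g to O(log m) bits. Multiplying the signal by Λ makes it integral and multiplies all errors by Λ². Finally, n = O(N³m) and n/α = O(N). ∎

## III. AN APPLICATION

**Theorem 2:**

Let 0 < ε < 1. Suppose that one of the following tasks can be done in time O(n^{2−ε}), for integer signals of period or length n with O(log n)-bit samples, where α and W are part of the input:

(a) computing the periodic regression error to within 1;

(b) computing a running regression.

Then, for every fixed r, the minimum weight of an r-cycle in a directed graph with m edges and polynomially bounded nonnegative integer weights can be found in time Õ(m^{2−ε}). In particular, the directed cycle hypothesis excludes time O(nα^{1−ε}) for (a) and time O(nW^{1−ε}) for (b).

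**Proof:**

By color coding (9), the cycle problem reduces to O(log m) instances on layered graphs. One colors the vertices with residues modulo r, keeps the edges that increase the color by one, and repeatedly deletes vertices with no incoming or no outgoing edge. Case (a) then follows from Theorem 1.

For (b), binary search reduces the problem to deciding whether some r-cycle has weight at most a given integer λ. Double all weights. Through each vertex of V_0, add a *private* r-cycle of weight 2λ+1 whose other vertices are new. Construct P for this graph, and let m and n now refer to this construction. The scaling by Λ plays no role in the argument.

*The windows.* Restrict P to the positions 1, …, n+2m+1. For each post p of layer 0, reset

$$P_{p-1}=P_{p+n+1}=K,\qquad K=100k.$$

No post is overwritten, since the offsets of list 0 are even. Take the differences of P as the signal, and let W = n+2. Consider the window whose polygon runs from p−1 to p+n+1.

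Any tour through p, extended by a side of length one at each end, gives a lomo-α signal on this window with gain greater than 2K². The private cycle supplies such a tour.

*The end flats.* We claim that both end flats of every regression of the window have length one. The range of P is at most R = 101k. So a flat whose level exceeds R/k in magnitude is shorter than k, and cannot be an interior local extremum.

Hence each maximal stretch of levels above R/k, or below −R/k, has its largest magnitude on an end flat of the window. There are at most two such stretches, and the gain of each is at most R times that magnitude. If one end flat had length at least two, the total gain would be at most

$$R^2+R^2/2+WR^2/k^2<2K^2,$$

because W/k² ≤ 2/(CS). This proves the claim.

The first level is below −K, while the second is at least −k. So p is a rise, and by symmetry so is p+n. An interior position with P = K is at distance less than k from one of these rises, so it is not a fall. It is a maximum of P, so it is not a rise either.

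*The inner polygon.* Between p and p+n, the first level is at least −1. Indeed, the heights in layer 0 are O(δ)-Lipschitz, and the other negative posts are at least k away and differ from P_p by at most 6S. Symmetrically, the last level is at most 1.

The lowest inner level occurs either on the first inner flat or on a flat of length at least k. The highest occurs either on the last inner flat or on a flat of length at least k. All inner levels therefore have magnitude at most 1+6δ.

The periodic extension of the inner polygon, with p labeled as a rise, is thus admissible. By Lemma 3, it is the polygon of a lightest tour through p.

*Reading the output.* The central sample lies within O(S) of position kL/2. It is therefore on one of the two sides adjacent to the middle post of the tour's node u in list N/2. Its sign tells which side, and its magnitude is

$$1+\frac{h_u+3\eta(u)}{k}\qquad\text{or}\qquad 1+\frac{h_u+3\xi(u)}{k}.$$

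Both adjacent stages have a single block, and h_u is O(δ)-Lipschitz. Each expression is therefore strictly monotonic in o(u), and a binary search identifies u.

This vertex of V_1 is private exactly when no original r-cycle through the vertex of p has weight at most λ. One running regression of a signal of length Õ(m) answers this question for all of V_0. ∎

## IV. A MATCHING ALGORITHM

To show that these bounds have the right exponent, we refine the perturbation argument of (2). The algorithm also uses two standard devices: envelopes of quadratics, as in constrained changepoint detection (10), and monotone matrix search (11).

Give a rise the type τ = 1 and a fall the type τ = −1. For an ordinary signal, give each of the ends 0 and n the type of the nearest knot, or type 1 if there is no knot. A flat (a,b) has *delay* d = 0 if its ends have the same type, and d = k otherwise. Its *slack* is z = b−a−d.

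An *anchor* is a triple (b,τ,t). It *fits* a knot of type τ at b if t lies between s_b and s_{b+1}, inclusive.

**Lemma 4:**

(i) Let (a,b) be a flat of a regression, with level v, slack z and chord ℓ(j) = P_a+v(j−a). Then τ(a)(P_j−ℓ(j)) ≥ 0 on [a,a+z], and τ(b)(P_j−ℓ(j)) ≥ 0 on [b−z,b]. Also, P_j = ℓ(j) on [a+k,b−k].

(ii) In Õ(n) operations one can list anchors such that every knot of every regression is fitted by one of them. Any k consecutive positions carry O(k log α) of these anchors.

**Proof:**

(i) Let a < j < b, and suppose that no fall is at distance less than k from j. Slightly lowering s_{a+1}, …, s_j creates a rise at j and preserves local monotonicity. Optimality then gives P_j ≥ ℓ(j). Symmetrically, if no rise is at distance less than k from j, then P_j ≤ ℓ(j). All three assertions follow.

(ii) Let b be a knot of type τ. If an adjacent flat is longer than 2k, then by (i) its level is x_{b−k} or x_{b+k+1}. We list these two thresholds, where they exist, at every position and for both types.

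Otherwise, let z and z′ be the slacks of the left and right flats. Suppose that z ≤ z′; the other case is symmetric. Let the left flat be (a,b), with delay d, level v and chord ℓ.

By (i), τ(P_j−ℓ(j)) ≥ 0 on [b−z,b]. By (i) for the right flat, and because the level changes strictly at b, this quantity is positive on (b,b+z′].

Let Z be the least member of {0,1,2,4,…} with Z ≥ z. Then Z ≤ 2z ≤ 4k, and

$$b\in[a+d,\ a+d+Z]\subseteq[b-z,\ b+z'].$$

So b is the last minimizer of τ(P_j−P_a)/(j−a) over the positions j > a in [a+d,a+d+Z]. The anchor (b,τ,v) is thus determined by (a,d,Z,τ).

Each position a generates O(log α) anchors in this way, all within distance 5k. Each requires one tangent query to the convex hull of a range of points (j,P_j). A balanced tree of hulls answers such a query in O(log²n) operations. ∎

**Theorem 3:**

For real signals and any degree α, a periodic regression can be computed in Õ(nα) operations, and a running regression in Õ(nW) operations. An ordinary regression, used as a subroutine, takes Õ(n) operations. Here an operation is an arithmetic operation, a square root or a comparison. For integer samples of O(log n) bits, task (a) of Theorem 2 takes time Õ(nα) on a word RAM.

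**Proof:**

Put G_j(v) = 2vP_j−v²j. Join an anchor (a,τ,t) to an anchor (b,τ′,t′) if b ≥ a+max(d,1), where d is the delay for these two types. The weight of the arc is

$$\max\{G_b(v)-G_a(v):\ \tau(v-t)\ge0,\ \ \tau'(t'-v)\ge0\}.$$

The arc is omitted if no v qualifies. For an ordinary signal, add unconstrained anchors of both types at 0 and n.

Every path defines a lomo-α signal whose gain is the weight of the path. By Lemma 4, every regression with a knot is represented by a path, and the best constant signal can be checked separately. It thus suffices to find a heaviest path. In doing so, we may discard any choice of level that violates Lemma 4(i).

*Order of computation.* Each anchor gives a *target* event at its position. For each possible type of its successor, it also gives a *source* event at position a+max(d,1). Sort the events by position, with sources first in case of ties.

Process the first half of the events recursively. Then relax all arcs from sources in the first half to targets in the second half, and process the second half recursively. The value of each source is final before it is used. It remains to relax a batch of M events in Õ(M) operations.

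*One batch.* Consider the targets of type 1; the other type is symmetric. A source of value V gives the quadratic V−G_a(v) on a half-line. Let H be the upper envelope of these functions. An envelope of M quadratics, each defined on an interval, has O(M log M) pieces and can be built in Õ(M) operations (12).

Let c be the first target position in the batch. For a target (b,1,t′), a tangent query gives

$$m_b=\max_{c\le j<b}\frac{P_b-P_j}{b-j},$$

with m_c = −∞. Every source in the batch has a+d ≤ c. By Lemma 4(i), we need only maximize H+G_b over [m_b,t′].

If b < b′ are target positions and v ≥ m_{b′}, then

$$(G_{b'}-G_b)'(v)=2\big(P_{b'}-P_b-v(b'-b)\big)\le0 .$$

So, on an interval allowed for both targets, a maximizer for b′ can be found at or to the left of any maximizer for b. Likewise, a maximizer for b can be found at or to the right of any maximizer for b′.

Cut the v-axis at the breakpoints of H and at the ends of the target intervals, and build a balanced tree on the resulting cells. Each target interval is a union of O(log M) tree intervals. In each tree interval, maximize for the median target by scanning the cells, and recurse on the two sides of its maximizer. This takes Õ(M) operations in total. For each target, record the best source found and relax that arc with its exact weight.

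A heaviest path is therefore found in Õ(n) operations. Applying this to each window gives the bound for running regression.

*Periodic signals.* We may assume that x is nonconstant, and shift it so that x_0 ≠ x_1. A nonconstant regression then has a knot in [−k,k]. Otherwise, Lemma 4(i) would make the points of P at −1, 0 and 1 collinear.

There are O(α log α) anchors in [−k,k]. For each one, run the algorithm from that anchor to its translate by n. Compare the results with the best constant signal. This takes Õ(nα) operations.

On a word RAM, round each stored path value down to a multiple of 1/(2n). All comparisons then involve O(log n)-bit rationals, or roots of quadratics with such coefficients. A path has at most n arcs, so the total loss is at most 1/2. ∎

## V. CONCLUSION

Locally monotonic regression can route many competing solutions through an arbitrary permutation using only O(log²n) local extrema. Under the directed cycle hypothesis, this limits how far the complexity reduction of de la Vega and Restrepo can be carried. For periodic signals, the worst-case exponent is 2. For running regression, solving each window afresh is optimal up to subpolynomial factors.

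The lower bounds are conditional, and they use degrees close to the signal length and inverse-polynomial relative precision. They do not exclude faster coarse approximations. It remains open whether Õ(nα) is also optimal when α is restricted to n^γ for a fixed 0 < γ < 1.

## REFERENCES

(1) A. Restrepo and A. C. Bovik, «Locally Monotonic Regression», *IEEE Trans. Signal Process.*, vol. 41, no. 9, pp. 2796-2810, 1993.

(2) R. de la Vega and A. Restrepo Palacios, «Efficient Computation of Locally Monotonic Regression», *IEEE Signal Process. Lett.*, vol. 3, no. 9, 1996.

(3) N. D. Sidiropoulos, «Fast Digital Locally Monotonic Regression», *IEEE Trans. Signal Process.*, vol. 45, no. 2, 1997.

(4) A. Restrepo and A. C. Bovik, «Windowed Locally Monotonic Regression», *Proc. IEEE ICASSP*, 1991.

(5) M. Maes, «On a Cyclic String-to-String Correction Problem», *Inform. Process. Lett.*, vol. 35, 1990.

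(6) A. Lincoln, V. Vassilevska Williams and R. Williams, «Tight Hardness for Shortest Cycles and Paths in Sparse Graphs», *Proc. SODA*, 2018.

(7) B. Ancona, M. Henzinger, L. Roditty, V. Vassilevska Williams and N. Wein, «Algorithms and Hardness for Diameter in Dynamic Graphs», *Proc. ICALP*, 2019.

(8) R. Y. Pinter and S. Skiena, «Genomic Sorting with Length-Weighted Reversals», *Genome Informatics*, vol. 13, 2002.

(9) N. Alon, R. Yuster and U. Zwick, «Color-Coding», *J. ACM*, vol. 42, no. 4, 1995.

(10) T. D. Hocking, G. Rigaill, P. Fearnhead and G. Bourque, «A Log-Linear Time Algorithm for Constrained Changepoint Detection», arXiv:1703.03352, 2017.

(11) A. Aggarwal, M. M. Klawe, S. Moran, P. Shor and R. Wilber, «Geometric Applications of a Matrix-Searching Algorithm», *Algorithmica*, vol. 2, 1987.

(12) M. Sharir and P. K. Agarwal, *Davenport-Schinzel Sequences and Their Geometric Applications*, Cambridge University Press, 1995.
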